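Claude

*Autonomous unpublished manuscript*

**title:** One Random Walk Suffices for On-line Hypothesis Selection

**Abstract.** A natural way to choose among a few hypotheses is to score them on random examples and take the first whose score reaches a threshold. Domingo, Gavaldà and Watanabe showed that this rule, Constrained Selection, finds a nearly best hypothesis with high probability. We give a short proof of their theorem: a wrong choice forces one random walk to climb against its drift. The bound needed for this walk takes one convexity inequality and one induction. The proof also gives their smaller threshold without their independence assumption. For their second algorithm, Adaptive Selection, we show that the stated reliability fails when the best hypothesis is extremely close to random guessing, and we prove it under a mild restriction by the same method.

## 1 Introduction and Motivation

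When data is plentiful, a learner would like to read only as much of it as its decision requires. Suppose that it must choose one of $n$ hypotheses, of which the best has accuracy $1/2+\gamma_0$, and that accuracy $1/2+\gamma_0/2$ is acceptable. If only a lower bound $\gamma\le\gamma_0$ is known, the usual sample size, fixed in advance, is of order $1/\gamma^2$.

Domingo, Gavaldà and Watanabe [DGW98] improved on this by deciding on-line when to stop. Their Constrained Selection algorithm (CS) reads on the order of $1/(\gamma\gamma_0)$ examples, up to logarithms. Its reliability theorem, the first theorem of their Section 3, is the main result that we reprove. Later papers [GW01, DGW02, Wat05] develop adaptive sampling for other estimation and selection tasks, but we know of no second published proof of this theorem.

The original proof cuts time at a chosen point. One lemma says that a bad hypothesis rarely reaches the threshold before the cut. Another, proved by summing a series of tail bounds, says that the best hypothesis rarely reaches it after the cut. The series costs an extra $\ln(1/\gamma)$ in the threshold, which a second theorem removes by assuming that the hypotheses are independent. This route can be streamlined with the maximal form of Hoeffding's inequality [Hoe63], which the first lemma needs in any case. The series then disappears, but there remain a cut to choose and round, two kinds of failure to estimate, and Hoeffding's lemma and Doob's inequality underneath.

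Our proof has no cut and only one kind of failure, and it uses neither of those inequalities. If $h$ is selected, then its score is large and is at least the score of the best hypothesis $h_0$. Hence

$$7\cdot(\text{score of }h)-5\cdot(\text{score of }h_0)$$

is large. For a bad $h$ this quantity drifts downward, so it is unlikely ever to be large.

The ingredients are classical. Comparing each inferior candidate with the best one through a walk of negative drift is the method of Paulson [Pau64], whose rule looks at differences of scores. The bound for the walk is a case of Lundberg's ruin inequality, and we include its standard inductive proof; see Blackwell [Bla97] and the survey [HRMS20] for martingale versions. What we add is the unequal weighting, which makes such a comparison work for a rule whose winner need not lead by any margin.

Section 2 fixes notation and proves the ruin bound. Section 3 analyzes the two algorithms. **Theorems 2.1 and 3.1 make up the whole proof of the main result.** Section 4 shows by examples that two conditions in our statements cannot be dropped.

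## 2 Preliminaries

Let $H$ be a set of $n$ hypotheses. Labeled examples are drawn independently from a fixed distribution, and the accuracy of a hypothesis is its probability of being right on one example. A most accurate hypothesis $h_0$ has accuracy $1/2+\gamma_0$, where $0<\gamma_0\le1/2$. We call $h$ *good* if its accuracy is at least $1/2+\gamma_0/2$, and *bad* otherwise. The successes of different hypotheses on the same example may be arbitrarily dependent.

If $h$ is right on $\#_t(h)$ of the first $t$ examples, its *weight* is

$$w_t(h)=\#_t(h)-t/2 .$$

We regard the sequence of examples as infinite, so weights are defined even after an algorithm stops. Each example changes each weight by $\pm1/2$. The mean change is $\gamma_0$ for $h_0$, and less than $\gamma_0/2$ for a bad hypothesis.

The algorithms of [DGW98] contain a constant $c>0$ for which the tail bound $\exp(-c\varepsilon^2t)$ holds for all Bernoulli trials. The central limit theorem for a fair coin shows that any such constant satisfies $c\le2$. This is all that we assume about $c$.

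By a *walk* we mean a sequence $S_t=X_1+\dots+X_t$, $t\ge0$, whose steps $X_i$ are independent, identically distributed, and in $[-1,1]$. Its *drift* is $\mathrm E[X_1]$.

**Theorem 2.1.** (Ruin bound) Let $0<\mu<1$ and $a>0$. A walk of drift at most $-\mu$ satisfies

$$\Pr\{\,S_t\ge a\text{ for some }t\,\}\le e^{-2\mu a}.$$

**Proof.** Put $r=(1+\mu)/(1-\mu)$. By convexity,

$$r^x\le\frac{1+x}{2}\,r+\frac{1-x}{2}\,r^{-1}\qquad(-1\le x\le1).$$

The right side is affine and increasing in $x$, and equals $1$ at $x=-\mu$. Hence $\mathrm E[r^{X_1}]\le1$.

Let $p_m(a)$ be the probability that $S_t\ge a$ for some $t\le m$. We claim that $p_m(a)\le r^{-a}$ for all real $a$. This is clear if $a\le0$ or $m=0$. Otherwise, conditioning on the first step and using induction on $m$,

$$p_m(a)=\mathrm E[\,p_{m-1}(a-X_1)\,]\le r^{-a}\,\mathrm E[r^{X_1}]\le r^{-a}.$$

Now let $m\to\infty$, and note that $\ln r=2(\mu+\mu^3/3+\cdots)\ge2\mu$. ∎

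## 3 On-line Selection Algorithms and Their Analysis

Both algorithms read one example per step and finally output a hypothesis of largest weight, with ties broken arbitrarily. For each, we treat reliability first and the number of steps second.

### 3.1 Constrained Selection Algorithm

Two thresholds are considered in [DGW98]:

$$B_1=\frac{12}{c\gamma}\ln\left(\frac{2n}{\delta}\cdot\frac{16e}{c(e-1)\gamma^2}\right)
\qquad\text{and}\qquad
B_2=\frac{12}{c\gamma}\ln\frac{2n}{\delta}.$$

The first is used in their main theorem, and the second under their independence assumption. Since $c\le2$ and $\gamma<1$, both satisfy

$$B\ge\frac6\gamma\ln\frac{2n}{\delta}.\tag{1}$$

We allow any such $B$.

> **Algorithm** $\mathrm{CS}(\delta,\gamma)$
> $t\leftarrow0$;
> **while** $w_t(h)<B$ for all $h\in H$ **do** read an example and set $t\leftarrow t+1$;
> output an $h\in H$ of largest $w_t(h)$.

**Remark.** The formula $w_t(h)=\#_t(h)-t/2$ is the standing Assumption under which the theorems on CS are stated in [DGW98]. That paper also describes weights with a variable decrement, to which we return in Section 4.

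**Theorem 3.1.** Let $0<\delta<1$ and $0<\gamma\le\gamma_0$, and let $B$ satisfy (1). Then $\mathrm{CS}(\delta,\gamma)$ outputs a good hypothesis with probability more than $1-\delta/2$, and in particular more than $1-\delta$.

**Proof.** The algorithm stops with probability 1, since $w_t(h_0)\to\infty$ by the law of large numbers. Fix a bad $h$ and put

$$S_t=\frac{7\,w_t(h)-5\,w_t(h_0)}{6}.$$

The steps have size at most $(7/2+5/2)/6=1$, so this is a walk. Its drift is at most $(7\gamma_0/2-5\gamma_0)/6=-\gamma_0/4$.

If CS outputs $h$ at step $t$, then $w_t(h)\ge w_t(h_0)$ and $w_t(h)\ge B$, so $S_t\ge B/3$. By Theorem 2.1 and (1),

$$\Pr\{\text{CS outputs }h\}\le\exp\left(-2\cdot\frac{\gamma_0}{4}\cdot\frac B3\right)\le\frac{\delta}{2n}.$$

There are fewer than $n$ bad hypotheses, and the theorem follows. ∎

**Remark.** To see where 7 and 5 come from, consider $(1+d)w_t(h)-(1-d)w_t(h_0)$ with $0<d<1/3$. Its drift is at most $-(1-3d)\gamma_0/2$, and selecting $h$ lifts it to at least $2dB$. The resulting exponent $2d(1-3d)\gamma_0B$ is largest at $d=1/6$.

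The number of steps of CS is estimated informally as $B/\gamma_0$ in [DGW98]. Wald's classical argument makes this precise.

**Theorem 3.2.** The number $\tau$ of steps of CS satisfies $\mathrm E[\tau]\le(B+1/2)/\gamma_0$.

**Proof.** The event $\tau\ge t$ is independent of the $t$th example, and no weight exceeds $B+1/2$ during the run. Thus for every $m$,

$$\gamma_0\sum_{t=1}^m\Pr\{\tau\ge t\}=\mathrm E[\,w_{\min(\tau,m)}(h_0)\,]\le B+1/2 .$$

Let $m\to\infty$. ∎

### 3.2 Adaptive Selection Algorithm

The second algorithm of [DGW98] is given no lower bound $\gamma$, and lets its threshold grow with time. Put $K=\ln(3n/\delta)/c$, where $0<\delta<1$. Then $K>1/2$ and $e^{-4K}\le(\delta/3n)^2$. In our notation the algorithm reads as follows.

> **Algorithm** $\mathrm{AS}(\delta)$
> $t\leftarrow0$;
> **while** $w_t(h)\le5\sqrt{Kt}$ for all $h\in H$ **do** read an example and set $t\leftarrow t+1$;
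> output an $h\in H$ of largest $w_t(h)$.

Reliability $1-\delta$ is claimed in [DGW98] for every $\gamma_0>0$. That claim is false (Section 4), so we prove it under a restriction. For the values $n=18$ and $\delta=0.01$ of their experiments, the restriction is $\gamma_0\ge2^{-14400}$.

**Theorem 3.3.** If $\gamma_0\ge2^{-8n/\delta}$, then $\mathrm{AS}(\delta)$ outputs a good hypothesis with probability more than $1-\delta$.

**Proof.** By Theorem 3.5 below, except with probability at most $e^{-4K}$, AS stops at a step $t$ with $\sqrt{K/t}\ge\gamma_0/8$. As weights are at most $t/2$, stopping also requires $\sqrt{K/t}<1/10$.

Let $J=\lceil\log_2(1/\gamma_0)\rceil$, so that $1\le J<9n/\delta$. The range $[\gamma_0/8,\,1/10]$ is covered by the $J$ intervals $[\mu/2,\mu]$ with $\mu=2^{-j}/10$, $0\le j<J$. Apply Lemma 3.4 below to each interval and each bad hypothesis. The total probability of failure is at most

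$$\bigl(1+(n-1)J\bigr)e^{-4K}\le nJ\left(\frac{\delta}{3n}\right)^2<\delta.\qquad∎$$

**Lemma 3.4.** Let $h$ be bad and $0<\mu\le1/10$. The probability that AS outputs $h$ at a step $t$ with $\mu/2\le\sqrt{K/t}\le\mu$ is at most $e^{-4K}$.

**Proof.** The sequence $S_t=\frac35\bigl(2w_t(h)-w_t(h_0)\bigr)-\mu t$ has steps of size at most $9/10+\mu\le1$, and is a walk of drift at most $-\mu$. Suppose that AS outputs $h$ at such a step $t$, and put $x=\mu\sqrt{t/K}\in[1,2]$. Then

$$S_t\ge\tfrac35w_t(h)-\mu t>3\sqrt{Kt}-\mu t=\frac K\mu\,x(3-x)\ge\frac{2K}{\mu}.$$

Theorem 2.1 gives the bound. ∎

The bound of [DGW98] on the number of steps holds with no restriction on $\gamma_0$.

**Theorem 3.5.** With probability at least $1-e^{-4K}>1-\delta$, $\mathrm{AS}(\delta)$ stops within $T=64K/\gamma_0^2$ steps.

**Proof.** The sequence $S_t=\frac45\gamma_0t-w_t(h_0)$ is a walk of drift $-\gamma_0/5$. If AS has not stopped after $m=\lfloor T\rfloor$ steps, then $w_m(h_0)\le5\sqrt{KT}=40K/\gamma_0$. Using $K>1/2$ and $\gamma_0\le1/2$, we get

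$$S_m\ge\tfrac45\gamma_0(T-1)-\frac{40K}{\gamma_0}=\frac{56K-4\gamma_0^2}{5\gamma_0}\ge\frac{10K}{\gamma_0}.$$

By Theorem 2.1, this has probability at most $e^{-4K}$. ∎

**Remark.** To cover every $\gamma_0>0$, one can use the standard device of spreading $\delta$ over the steps, as in [DGW02]. At step $t\ge1$, replace $K$ by $K_t=\ln(3nt/\delta)/c$. The algorithm still stops with probability 1, by the law of large numbers. If stopping at step $t$ is possible, then $\mu=\sqrt{K_t/t}<1/10$. The calculation of Lemma 3.4 with $x=1$ then shows that a given bad hypothesis is output at that step with probability at most $(\delta/3nt)^2$. The sum over all steps and hypotheses is less than $\delta$.

## 4 Evaluation of the Assumptions

Theorem 3.1 keeps the fixed decrement assumed in [DGW98], and Theorem 3.3 adds a lower bound on $\gamma_0$. We show that neither condition can simply be omitted. Fix $\delta<1/2$. Let labels be binary, and let $\bar h$ be the negation of $h_0$, which is a bad hypothesis.

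<u>1. CS: Fixed vs. Variable Decrement</u>

In the variable version of CS, each step subtracts from every weight the fraction of hypotheses that were right, instead of $1/2$. Let $H$ consist of $h_0$, $\bar h$, and a hypothesis that is always wrong. Take $\gamma=\gamma_0$, and $B=B_1$ or $B_2$.

The decrement is always $1/3$, so the weights of $h_0$ and $\bar h$ sum to $t/3$. The algorithm therefore stops within $m=\lceil6B\rceil=O(\gamma_0^{-1}\ln(1/\gamma_0))$ steps. There is no final tie, since only one weight rises in each step.

If the successes of $h_0$ were fair coin flips, with $B$ unchanged, then by symmetry $\bar h$ would be output with probability $1/2$. By Pinsker's inequality, $m$ fair flips and $m$ flips of bias $\gamma_0$ are at total variation distance $O(\gamma_0\sqrt m)$, which tends to $0$ with $\gamma_0$. So the error probability tends to $1/2>\delta$.

<u>2. AS: Very Small $\gamma_0$</u>

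Take $H=\{h_0,\bar h\}$, and suppose for a moment that $\gamma_0=0$. The law of the iterated logarithm gives $\limsup_t w_t(h_0)/\sqrt t=\infty$ almost surely. So AS stops almost surely, and by symmetry it outputs $\bar h$ with probability $1/2$.

Choose $m$ so that AS outputs $\bar h$ within $m$ steps with probability more than $\delta$. For this fixed $m$, the probability is a polynomial in $\gamma_0$. It therefore still exceeds $\delta$ for all small enough $\gamma_0>0$, which refutes the unrestricted claim.

This is the obstruction to sequential testing studied by Farrell [Far64]; see also [JMNB14, Section 2]. The gap in [DGW98] is that a bound proved for a fixed step $t$ is used after conditioning on stopping at $t$.
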